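# A POLYLOGARITHMICALLY COMPETITIVE ALGORITHM FOR THE DIRECTED CHINESE POSTMAN PROBLEM WITH A KNOWN MAP AND UNKNOWN ARC LENGTHS

Claude

*Autonomous unpublished manuscript*

**Scope and Purpose**—Algorithms for the Chinese Postman Problem (CPP) assume that all street lengths, or travel times, are available in advance. A vehicle may instead have only a map, and learn the length of a street by driving it. On two-way streets little is lost, since every street can be driven twice. On one-way streets a tour planned from the map alone can be worse than optimal by a factor proportional to the number of streets. This paper shows how to reduce that factor to the square of a logarithm by revising the route on the road.

**Abstract**—A postman knows a strongly connected directed network with $n$ nodes and $m$ arcs. Each arc has a fixed nonnegative length, which he learns only by traversing it. We give a deterministic polynomial-time algorithm that traverses every arc and returns to the depot within $O(\log^2(k+1))$ times the optimal length, where $k=m-n+1$. If routes may be revised only at the depot, every strategy, even a randomized one, has worst-case ratio $\Omega(m^{1/9}/\log m)$. If every cycle passes through the depot, a randomized strategy has expected ratio at most $7/2$. The deterministic algorithm extends to several postmen who leave one after another.

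## 1. INTRODUCTION

The directed CPP asks for a shortest closed walk containing every arc. With known lengths it is a minimum cost flow problem [6]. Lin and Zhao [13] solve it in at most $k=m-n+1$ iterations, each of which sends one unit of flow around a cycle.

Their method gives working weight zero to every arc that carries no flow. The length of a street therefore affects their choices only after the street has been used. This suggests that a postman could compute his tour while driving it. The obstacle is that their cycles may run backwards along arcs and cancel earlier traversals, which a vehicle cannot do. We ask how much is lost when every traversal must be paid for.

The closest earlier work is on graph exploration. Deng and Papadimitriou [5] studied the directed postman without a map. The best deterministic ratio then grows at least linearly with the number of arcs needed to make the network Eulerian; see [1]. Visiting all nodes of an unknown weighted directed network has ratio $\Theta(n)$ [8], against $O(\log n/\log\log n)$ for undirected networks [12]. A known map with hidden lengths has been considered for visiting the nodes of undirected graphs [3, 9]. For the directed CPP with a map, we know of no earlier guarantee better than the elementary ratio $k$ explained in Section 2.

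We obtain the ratio $O(\log^2(k+1))$ for all strongly connected networks and all nonnegative lengths. We also prove that no polylogarithmic ratio is possible if decisions are made only at the depot. We do not show that our ratio is best possible.

Section 2 states the model and the theorems. Section 3 gives the algorithm and Section 4 its analysis. Section 5 treats the running time and the extensions. The remaining proofs are in the Appendix.

## 2. FORMULATION AND THE MAIN RESULTS

Let $N(V,A)$ be strongly connected, with $n\ge2$ and depot $v^*$. Parallel arcs are allowed and loops are not. A *cycle* is always directed and simple. Arc $e$ has a fixed length $d(e)\ge0$. Functions on arcs are extended to sets and walks by summation.

The postman knows $N$, starts at $v^*$, and must return there after traversing every arc. An arc is *measured* once he has traversed it. As in [13], he works with the estimates

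$$w(e)=d(e)\ \text{ if $e$ is measured},\qquad w(e)=0\ \text{ otherwise}.$$

When he drives a cycle $Z$,

$$d(Z)=(\text{the value of }w(Z)\text{ beforehand})+(\text{the resulting increase of }w(A)).\tag{1}$$

Over the whole journey these increases total at most $d(A)$.

The optimal length is

$$\mathrm{OPT}=\min\{d\cdot f:\ f\text{ is an integer circulation with }f\ge1\}.\tag{P}$$

A strategy has *ratio* $R$ if it drives at most $R\cdot\mathrm{OPT}$ for every $d$. For a randomized strategy, $d$ is fixed first and the expected distance is used.

Two further quantities appear in the bounds. Let $D=d(A)$. Let $T$ be the least length of a closed walk from $v^*$ that shares a node with every cycle. The walk without arcs is allowed. Both $D$ and $T$ are at most $\mathrm{OPT}$, and the postman is told none of these three numbers.

**Theorem 1.** *For every rational $\varepsilon\in(0,1]$ there is a deterministic strategy, running in time polynomial in the input size and $1/\varepsilon$, that drives at most*

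$$(1+\varepsilon)\,\mathrm{OPT}+O(\varepsilon^{-2}\log n\log m)\,(D+T).\tag{2}$$

*There is also a deterministic polynomial-time strategy with ratio $O(\log^2(k+1))$.*

A *dispatch strategy* chooses a closed walk at the depot, drives it to the end, and only then chooses the next one. Each choice may use all measurements made so far.

**Theorem 2.** *If every cycle contains $v^*$, then for every $\varepsilon\in(0,1]$ a randomized polynomial-time dispatch strategy has expected distance at most $(1+\varepsilon/2)\mathrm{OPT}+(1+1/\varepsilon)D$. For $\varepsilon=1$ its ratio is at most $7/2$.*

**Theorem 3.** *There are arbitrarily large networks on which every dispatch strategy, deterministic or randomized, has ratio $\Omega(m^{1/9}/\log m)$.*

For comparison, consider a minimal family of cycles covering $A$. Each member has an arc that the others lack. The members are therefore linearly independent, so there are at most $k$ of them. Their sum is a tour of length at most $kD$, which gives ratio $k$.

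No fixed tour does much better. Take two nodes with $k-1$ arcs in one direction and two arcs in the other. Give length 1 to the more heavily used return arc and length 0 to everything else. The tour has length at least $(k-1)/2$, while $\mathrm{OPT}=1$.

**Example.** Take nodes $v^*,1,2,3,4$, with three parallel arcs $(1,2)$ and three parallel arcs $(3,4)$. These arcs, and the arcs $(v^*,1)$ and $(2,3)$, have length 0. The arcs $(2,1)$, $(4,v^*)$ and $(4,3)$ have lengths 1, 2 and $z$. Then $\mathrm{OPT}=4$ for $z=0$ and $\mathrm{OPT}=7$ for $z=2$.

A postman who uses $(2,1)$ at least twice before first reaching node 3 drives at least 8 when $z=2$. Any other postman must use $(4,v^*)$ twice, and drives at least 5 when $z=0$. Thus the second term of (2) cannot simply be dropped.

## 3. ALGORITHM FOR UNKNOWN ARC LENGTHS

The algorithm has two stages. The first builds a closed walk $B$ from $v^*$, called the *base tour*, which consists of measured arcs and meets every cycle. The second uses $B$ to reach and test cycles until a good solution of (P) can be assembled. Throughout, $X$ is the node set of $B$.

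Each stage has a working network $G$, in which every cycle meets $X$. Each cycle $Z$ of $G$ has a *prize* $p(Z)\ge0$. Put

$$\rho=\min\{w(Z)/p(Z):\ p(Z)>0\}.$$

Given a threshold $\lambda$, call $Z$ *cheap* if $p(Z)>0$ and $w(Z)\le\lambda p(Z)$. Both stages use the following procedure.

**Sweep with threshold $\lambda$.** *Set $Y=\varnothing$ and follow $B$ from beginning to end. Whenever $B$ brings the postman to a node $x\notin Y$, including $v^*$ at the start, add $x$ to $Y$. Then, as long as $G-(X\setminus Y)$ contains a cheap cycle, select one and process it.*

Proposition 1 will show that the selected cycle contains $x$. The postman can therefore drive it without first travelling to it.

### First stage

A *block* is a strong component of $N-X$ with at least two nodes. Form $G$ by contracting each block and deleting its inner arcs. A block $C$ has prize $|C|^2$. Let $p(Z)$ be the total prize of the blocks on $Z$, and let $\Phi$ be the total prize of all blocks.

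A *halving walk* in $C$ is a walk inside $C$ that uses each arc at most twice, and whose nodes, when deleted from $C$, leave no strong component with more than $|C|/2$ nodes. Proposition 2 supplies one between any two nodes of $C$.

Step 1: *Let $B$ consist of the single node $v^*$.*

Step 2: *While a block exists, compute*

$$\lambda=\max\{2\rho,\ w(A)/n^2\}$$

*and make a sweep, processing cycles by Step 3. When no block remains, go to Step 4.*

Step 3 (processing $Z$ at $x$): *Expand $Z$ to a closed walk in $N$ by crossing each of its blocks along a halving walk. Drive this walk from $x$. Insert it into $B$ immediately ahead of the current position, and update $X$, $G$ and the prizes.*

The inserted walk is driven again when the sweep continues. Its new nodes enter $Y$ at that time.

In the example, the blocks are $\{1,2\}$ and $\{3,4\}$, and the first threshold is 0. One execution of Step 3 gives the base tour $v^*$–1–2–3–4–$v^*$ and ends the stage.

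### Second stage

Now $B$ and $X$ remain fixed and $G=N$. Put

$$b=d(B),\quad \eta=\varepsilon/12,\quad L=\lceil\ln m\rceil,\quad H=\lceil L/\eta^2\rceil,\quad \alpha=\eta/H.$$

A counter $c(e)$ records how many cycles selected in this stage contain $e$. It determines the *prize* and the *risk* of the arc:

$$p(e)=\begin{cases}(1-\eta)^{c(e)}&\text{if }c(e)<H,\\0&\text{otherwise,}\end{cases}\qquad s(e)=\begin{cases}(1+\alpha)^{c(e)}&\text{if $e$ is unmeasured},\\0&\text{otherwise.}\end{cases}$$

Write $\Phi=p(A)$ and $\Psi=s(A)$.

Step 4: *Set all counters to zero.*

Step 5: *While $\Phi>0$, compute*

$$\lambda=\max\{(1+\eta)\rho,\ b/m\}$$

*and make a sweep, processing cycles by Step 6. When $\Phi=0$, go to Step 7.*

Step 6 (processing $Z$ at $x$): *Let $q=p(Z)/\Phi$. If $\Psi>0$ and*

$$s(Z)/\Psi\ge(L/\eta)\,q,\tag{3}$$

*drive $Z$ from $x$. In either case, increase $c(e)$ by one for every $e\in Z$.*

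Thus a cycle is driven only when it carries a large share of the risk. The other cycles are merely recorded.

Step 7: *Find an integer circulation $f$ with $1\le f(e)\le\lceil c(e)/H\rceil$ for all $e$. Drive an Euler tour that uses each arc $e$ exactly $f(e)$ times.*

Such an $f$ exists by the integrality of network flows, because $c/H$ is a circulation within these bounds.

## 4. FURTHER DISCUSSION OF THE ALGORITHM

Four propositions, proved in the Appendix, give the analysis. The first two show that the steps can be carried out.

**Proposition 1.** *Every cycle selected at $x$ contains $x$. Every sweep terminates, and at its end $G$ has no cheap cycle.*

**Proposition 2.** *A halving walk between any two nodes of a block, possibly equal, exists and can be found in polynomial time.*

**Proposition 3.** *Let $\ell=\lceil\log_2n\rceil$. The first stage drives at most $84\ell^2(D+T)$ and ends with $b\le15\ell(D+T)$.*

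**Proposition 4.** *Let $U=(1+\eta)\mathrm{OPT}+b$. The second stage drives at most*

$$(1+9\eta)U+O(L/\eta^2)\,b+O(L/\eta)\,D.$$

Since $(1+9\eta)(1+\eta)\le1+\varepsilon$, Propositions 3 and 4 give (2). Step 7 ensures that every arc is traversed.

Several ingredients are known. Proposition 2 is a form of the directed path separators of Kao [11]. Sweeps with increasing thresholds are used in multipass set covering [4] and fractional flow algorithms [7]. The second-stage prizes follow Young's covering method [14], and exponential potentials like $\Psi$ occur in online covering [2].

The additional difficulty here is that a good cycle may be far away, behind arcs of unknown length. The squared block prizes and the halving walks deal with it. They yield a short measured route to all cycles, although the lengths are discovered only while that route is being built.

## 5. COMPLEXITY ANALYSIS AND EXTENSIONS

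**Running time.** For rational lengths, $\rho$ is found by minimizing $w\cdot g$ over nonnegative circulations $g$ of total prize one. Decomposing an optimal $g$ gives a cycle of minimum ratio. The same computation finds a cheap cycle in any subnetwork, if one exists.

Step 3 is executed at most $n$ times, since it enlarges $X$. Step 6 is executed at most $mH$ times, since it increases a counter that is below $H$. Every sweep processes a cycle, because $\lambda\ge\rho$ at its start and no cheap cycle remains at its end. The base tour has polynomially many arcs, and all numbers have polynomial size. The algorithm is therefore polynomial.

**Dependence on $k$.** Repeatedly suppress a node other than $v^*$ with one entering and one leaving arc, provided that no loop results. This preserves $k$ and the postman tours. The length of a merged arc is learned by traversing it.

Afterwards at most $2(m-n)=2(k-1)$ nodes have total degree three or more. Every other node except $v^*$ lies on its own cycle of two arcs. These cycles are arc-disjoint, so there are at most $k$ of them. The reduced network thus has fewer than $3k$ nodes and $4k$ arcs. Applying (2) with $\varepsilon=1$, and using $D+T\le2\,\mathrm{OPT}$, completes the proof of Theorem 1.

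**Several postmen.** Suppose at least $M$ subtours from the depot are required. The postmen leave successively and share their measurements. Following [13], split the depot into an arrival node and a departure node. Join the first to the second by $M$ parallel arcs of length zero, and take the departure node as the new depot. Neither $D$ nor $T$ increases. Hence the total distance is at most

$$(1+\varepsilon)\mathrm{OPT}_M+O\big(\varepsilon^{-2}\log n\log(m+M)\big)(D+T),$$

where $\mathrm{OPT}_M$ is the least total length of a covering with at least $M$ subtours.

**Proof of Theorem 2.** We stop at a random time, as in the conversion of online learning algorithms to batch algorithms [10]. Put $j=\lceil\varepsilon k\rceil$ and choose $J$ uniformly from $\{1,\dots,j\}$.

At iteration $t$, solve (P) for the current estimates $w_t$. Decompose the solution into cycles, and discard redundant cycles until the cover is minimal. By the argument of Section 2, at most $k$ cycles remain, and their sum $f_t$ satisfies $w_t\cdot f_t\le\mathrm{OPT}$. Pad the list to $k$ entries with empty walks. If $t<J$, drive one uniformly chosen entry as a trial. If $t=J$, drive all entries and stop. Every cycle contains $v^*$, so this is a dispatch strategy.

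Each trial has expected estimated length at most $\mathrm{OPT}/k$. The expected number of trials is $(j-1)/2\le\varepsilon k/2$. By (1), the trials cost at most $(\varepsilon/2)\mathrm{OPT}+D$ in expectation.

To bound the last iteration, imagine that trials are made at all of $t=1,\dots,j$, independently of $J$. Given the history before iteration $t$, the expected increase of $w(A)$ is $(d-w_t)\cdot f_t/k$. These increases total at most $D$, so

$$E[(d-w_J)\cdot f_J]=\frac1j\sum_{t=1}^jE[(d-w_t)\cdot f_t]\le\frac kjD\le\frac D\varepsilon.$$

The last iteration therefore costs at most $\mathrm{OPT}+D/\varepsilon$ in expectation. ∎

Theorem 3, proved in the Appendix, shows that no dispatch strategy has such a guarantee on general networks.

## 6. SUMMARY

A directed postman who has a map but no arc lengths can stay within a factor $O(\log^2(k+1))$ of the optimum, deterministically and in polynomial time. By (2), he can approach the optimum when it is large compared with $(D+T)\log n\log m$. Revising the route away from the depot is essential in general, since dispatch strategies lose a polynomial factor. Whether an unrestricted strategy can achieve a constant ratio on all networks remains open.

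## APPENDIX

### Proof of Proposition 1

Call $Y'\subseteq X$ *clean* if $G-(X\setminus Y')$ has no cheap cycle. The empty set is clean because every cycle of $G$ meets $X$. We first show that processing a cycle leaves a clean set clean.

In Step 6 this is immediate, since estimates can only increase and prizes can only decrease.

Suppose that $Y'$ is clean before Step 3, and that afterwards a cheap cycle $Z'$ avoids the new set $X\setminus Y'$. Every new block lies in an old block. Contracting the old blocks therefore maps $Z'$ to a closed walk in the old $G$ that avoids the old $X\setminus Y'$. This walk contains a node of $Y'$ and a block, so it is nontrivial.

Decompose the walk into cycles. Their old estimates total at most the new value of $w(Z')$. Their old prizes total at least the new value of $p(Z')$, because disjoint subsets $C_i$ of a block $C$ satisfy $\sum|C_i|^2\le|C|^2$. Hence one of these cycles was cheap, a contradiction.

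By induction, $Y\setminus\{x\}$ is clean throughout the stop at $x$. Each selected cycle thus contains $x$, and $Y$ is clean when the stop ends.

Each processing enlarges $X$ or increases a counter below $H$, so the sweep terminates. At its end all of $B$, including the insertions, has been followed. Hence $Y=X$, and $G$ has no cheap cycle. ∎

### Proof of Proposition 2

Let $a$ and $a'$ be the prescribed ends. Call a set *large* if it has more than $|C|/2$ nodes. We maintain a simple path $P$ from $a$ to a node $v$, such that $v$ lies in a large strong component $K$ of $C-(V(P)\setminus\{v\})$. Initially $v=a$ and $K=C$.

Suppose that $C-V(P)$ has a large strong component $K'$. Two large sets intersect, so $K'\subseteq K\setminus\{v\}$. Extend $P$ by a shortest path in $K$, counted in arcs, from $v$ to $K'$. The result is simple because $K$ meets $P$ only in $v$. Only the last added node belongs to $K'$, so the invariant holds with $K'$ in place of $K$.

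The component shrinks at every extension. Hence, after at most $|C|$ extensions, $C-V(P)$ has no large strong component. Append any simple path in $C$ from the end of $P$ to $a'$. The resulting walk uses each arc at most twice. ∎

### Proof of Proposition 3

Put $S=D+T$. Suppose there are $r\ge1$ sweeps, since otherwise nothing is driven. A subscript $t$ denotes the value at the start of sweep $t$. Let $b_t$ be the length of $B$ at that time, and let $b_{r+1}=b$.

*Thresholds.* The walk defining $T$ contains $v^*$ and meets every block. Its image in $G$ decomposes into cycles of total estimate at most $T$ and total prize at least $\Phi_t$. Hence $\rho_t\le T/\Phi_t$. Since $4\le\Phi_t\le n^2$,

$$\lambda_t\Phi_t\le2S,\qquad\lambda_t\le S.$$

Proposition 1 gives $\rho_{t+1}>\lambda_t$, and so $\lambda_{t+1}\ge2\lambda_t$.

Define $g_t=\min\{2S,n^2\lambda_t\}$. Then

$$\lambda_t\Phi_t\le g_t,\qquad w_t(A)\le g_t,\qquad\sum_{t=1}^rg_t\le\sum_{i\ge0}\min\{2S,\,n^22^{-i}S\}\le(4\ell+2)S\le6\ell S.\tag{4}$$

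*Length of the base tour.* After a halving walk in $C$, the blocks inside $C$ have total prize at most $|C|^2/2$. Processing $Z$ therefore lowers $\Phi$ by at least $p(Z)/2$. It follows that the cycles selected in sweep $t$ have total estimate at most $2\lambda_t\Phi_t$. As in (1), the true lengths of all cycles selected so far exceed their estimates by at most the current $w(A)$ in total.

It remains to count the halving walks. Each time a block containing both ends of an arc is crossed, any remaining block containing both ends is at most half as large. Each arc is thus used by at most $\ell$ halving walks, at most twice in each. These walks contribute at most $2\ell\,w(A)$ to $B$. Therefore

$$b_t\le2\sum_{i<t}\lambda_i\Phi_i+3\ell\,w_t(A),\qquad 1\le t\le r+1.\tag{5}$$

For $t=r+1$, (4) and (5) give $b\le15\ell S$.

For $t\le r$, the doubling of the thresholds gives

$$\sum_{i<t}\lambda_i\Phi_i\le\min\{6\ell S,\ n^2\lambda_t\}\le3\ell g_t.$$

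Hence $b_t\le9\ell g_t$.

*Distance driven.* Sweep $t$ drives $b_{t+1}-b_t$ in Step 3, and $b_{t+1}$ in following $B$. The total is

$$b+\sum_{t=2}^{r+1}b_t\le2b+9\ell\sum_{t=1}^rg_t\le30\ell S+54\ell^2S\le84\ell^2S.\qquad∎$$

### Proof of Proposition 4

An optimal tour decomposes into cycles of total estimate at most $\mathrm{OPT}$ and total prize at least $\Phi$. Hence $\rho\le\mathrm{OPT}/\Phi$ at the start of each sweep. Since $\Phi\le m$ and $\Phi$ never increases, $\lambda\Phi\le U$ throughout. At the moment a cycle is selected, therefore,

$$w(Z)\le Uq.\tag{6}$$

*The selected cycles.* Let $Q$ be the sum of $q$ over all selections. Each selection multiplies $\Phi$ by at most $1-\eta q$. Initially $\Phi=m$, and before the last selection $\Phi\ge(1-\eta)^{H-1}$. Since $q\le1$,

$$\eta(Q-1)\le L+(H-1)\ln\frac1{1-\eta}\le\eta^2H+(H-1)\eta(1+2\eta).$$

Consequently

$$Q\le(1+3\eta)H\le2H.\tag{7}$$

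*The risk.* Suppose $\Psi>0$. A selected cycle that is not driven violates (3), so it multiplies $\Psi$ by at most

$$1+\alpha Lq/\eta\le\exp(Lq/H).$$

A driven cycle multiplies $\Psi$ by $1-\psi$, where $\psi=s(Z)/\Psi$. Initially $\Psi\le m\le\exp(L)$. By (7), at all times

$$\Psi\le\exp\Big(3L-\sum_{\text{cycles driven so far}}\psi\Big).\tag{8}$$

*Distance in Step 6.* Just before the last driven cycle, $\Psi\ge1$. By (8), the sum of $\psi$ over all driven cycles is at most $3L+1\le4L$. By (3), their values of $q$ sum to at most $4\eta$. Equations (1) and (6) now bound their total length by

$$4\eta U+D.\tag{9}$$

*Distance in Step 7.* By (8), an unmeasured arc always satisfies

$$c(e)\le3L/\ln(1+\alpha)\le6LH/\eta.$$

Each arc is therefore unmeasured at no more than $7LH/\eta$ of the selections containing it. Summing the true lengths of all selected cycles and using (6), we obtain

$$d\cdot c\le UQ+(7LH/\eta)D.$$

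Since $f\le c/H+1$, (7) gives

$$d\cdot f\le(1+3\eta)U+(7L/\eta+1)D.\tag{10}$$

*Distance along $B$.* With $r$ sweeps this distance is $rb$, and we may assume $b>0$. By Proposition 1, each threshold is at least $1+\eta$ times the preceding one. The first is at least $b/m$. The last is at most $U(1-\eta)^{-H}\le U\exp(2\eta H)$. Thus

$$(r-1)\eta/2\le L+2\eta H+\ln(U/b).$$

Substituting $\ln(U/b)\le\eta^2U/b+2\ln(1/\eta)$ gives

$$rb\le2\eta U+O(L/\eta^2)\,b.\tag{11}$$

Adding (9), (10) and (11) proves the proposition. ∎

### Proof of Theorem 3

*The network.* For a large integer $h$, put

$$r=\lfloor2^{h/4}/(3h)\rfloor,\qquad\delta=1/(2rh),\qquad K=4r^2h.$$

Take layers numbered $0,\dots,(2r+2)h$, each with one node for every binary word of length $2h$. From $x_1\cdots x_{2h}$, draw *layer arcs* to $x_2\cdots x_{2h}0$ and $x_2\cdots x_{2h}1$ in the next layer. Along these arcs, each node reaches every node $2h$ layers later.

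Fix $a_0$ in the first layer and $a'_0$ in the last. Add nodes $u,u',v^*$ and the following arcs:

- an arc from every layer node to $u$;
- an arc from $u'$ to every layer node;
- the arcs $(u,a_0)$, $(a'_0,u')$, $(v^*,u)$ and $(u,v^*)$.

Then $m=\Theta(rh4^h)=\Theta(2^{9h/4})$, so $r=\Theta(m^{1/9}/\log m)$.

*The lengths.* Using independent fair coins, grow a path $a_0,\dots,a_{rh}$ forwards along layer arcs, and a path $a'_0,\dots,a'_{rh}$ backwards along layer arcs. At each step, call the layer arc that was not chosen a *side arc*.

For $0\le j\le r$, define lengths $d^j$ as follows. The arc $(v^*,u)$ has length 1. The first $jh$ side arcs of each path have length $\delta$. All other arcs have length 0. The true lengths are $d^r$.

Under $d^r$ there is a path of length zero from $a_0$, through $a_{rh}$ and $a'_{rh}$, to $a'_0$. The arcs of length zero therefore strongly connect all nodes other than $v^*$. Each arc of positive length need be used only once, so

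$$\mathrm{OPT}=1+2rh\delta=2.$$

We show that every deterministic dispatch strategy has expected distance at least $r/8$. By averaging, every randomized dispatch strategy then has ratio at least $r/16$.

*Heavy and lucky walks.* Fix a deterministic dispatch strategy, and assume without loss of generality that it never dispatches an empty walk. For $0\le j<r$, let $W_{j+1}$ be the $(j+1)$st closed walk it would drive under the lengths $d^j$. If it has already stopped, let $W_{j+1}$ be empty. This walk depends only on the first $jh$ coins of each path.

Put

$$F_j=\{v^*,u,a_0,\dots,a_{jh}\},\qquad F'_j=\{u',a'_0,\dots,a'_{jh}\}.$$

Call $W_{j+1}$ *heavy* if its exits from $F_j$ and its entries into $F'_j$ number at least $K$ in total. Call it *lucky* if it is not heavy and visits some $a_i$ or $a'_i$ with $i\ge(j+1)h$.

A closed walk leaves $F'_j$ as often as it enters it. A walk that is not heavy therefore enters the complement of $F_j\cup F'_j$ fewer than $K$ times. Inside this complement it moves through increasing layers. Hence it visits fewer than $K$ nodes of any layer disjoint from $F_j\cup F'_j$.

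Condition on the first $jh$ coins of each path. For $i\ge(j+1)h$, each of $a_i$ and $a'_i$ has at least $h$ letters determined by later coins. It thus equals any specified node with probability at most $2^{-h}$. Summing over at most $2rh$ nodes and $r$ walks,

$$\Pr(\text{some walk is lucky})\le2r^2hK2^{-h}=8r^4h^22^{-h}\le1/8.\tag{12}$$

*Comparison with the true run.* Suppose none of $W_1,\dots,W_j$ is heavy or lucky, where $j<r$. We claim that the runs under $d^j,\dots,d^r$ all begin with $W_1,\dots,W_{j+1}$.

For $j=0$ this holds because nothing has been measured. For $j>0$, these runs begin with $W_1,\dots,W_j$ by induction. No $W_i$ with $i\le j$ uses an arc on which $d^i$ and $d^r$ differ. The runs have therefore made identical measurements, and they choose the same next walk. This proves the claim.

*The distance.* Suppose first that no walk is heavy or lucky. Then the true run begins with $W_1,\dots,W_r$, and none of these visits $a_{rh}$. The strategy cannot have stopped, so all $r$ walks are nonempty. Each uses $(v^*,u)$, and the distance is at least $r$.

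Now condition on $W_{j+1}$ being the first heavy walk, and on the first $jh$ coins of each path, which determine this event. The arcs leaving $F_j$ or entering $F'_j$ are side arcs, apart from two pairs. These are the two layer arcs leaving $a_{jh}$ and the two entering $a'_{jh}$. In each pair, mark an arc that $W_{j+1}$ uses at least as often as the other. With probability $1/4$, both marked arcs become side arcs. In that case

$$d^r(W_{j+1})\ge K\delta/2=r.$$

If no walk is lucky, the claim shows that $W_{j+1}$ is actually driven.

Combining the two cases with (12), the distance is at least $r$ with probability at least $1/4-1/8=1/8$. ∎
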